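# The Price of Efficient Operator Learning via Multilevel Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Between Hilbertian Sobolev spaces, a linear operator is as hard to learn as the harder of its input and output sides, and ridge regression attains the optimal rate. We determine what remains of this picture for a general function class when the learner must be efficient. Suppose that the operator and its adjoint map the unit ball into a compact symmetric convex set $K$, up to a small misspecification. With unlimited computation, the metric entropy of $K$ controls the sample size needed for a given operator-norm error. For efficient learning it is replaced by a different quantity, the *overlap dimension*. We prove a lower bound in terms of this dimension for all low-degree polynomial estimators. We match it, up to an arbitrarily small loss in the exponent, by a multilevel semidefinite program of quasi-polynomial size. No basis or sparsity structure is assumed. For Besov classes with smoothness $s$ and integrability $p<2$, we obtain the exact polynomial-time exponent under the planted clique hypothesis. Its effective smoothness lies halfway between those of linear and unrestricted estimators.

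## 1 Introduction

Learning an operator from noisy input–output pairs is a basic task in scientific machine learning. Jin, Lu, Blanchet and Ying [1] showed that, between Sobolev reproducing kernel Hilbert spaces, the optimal rate is the slower of an input rate and an output rate. They attained it by multilevel ridge regression. In that setting an operator is no harder than its two sides, either statistically or computationally.

Many important function classes are not Hilbert balls. For example, solutions of elliptic problems in Lipschitz domains have extra smoothness when it is measured in $L^p$ with $p<2$ [2], and adaptive solvers exploit this. For a single noisy function, wavelet shrinkage exploits it at almost no computational cost [3]. We ask whether an efficient operator learner can do the same, and more generally what it can achieve for an arbitrary convex class.

We show that the statistical conclusion of [1] persists and the computational one fails. The efficient sample complexity is governed by how close to orthogonal two independent random elements of the class can be. For Besov classes in dimension $d$, with $\delta=1/p-1/2>0$, the optimal error from $N$ samples has exponent $\sigma/(2\sigma+d)$, with $\sigma$ as follows.

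| Estimators | Effective smoothness $\sigma$ |
|---|---|
| Unrestricted | $s$ |
| Polynomial time (assuming planted clique) | $s-d\delta/2$ |
| Linear in the outputs, including multilevel ridge regression | $s-d\delta$ |

### 1.1 Related Work

**Operator learning.** Rates for linear operators appear in [1, 4]. The closest recent work, by Chen and Sanz-Alonso [5], gives operator-norm minimax rates between Hilbertian Sobolev spaces and the optimal cost among dense least-squares methods. Minimax theory for nonlinear operators is developed in [6, 7]. To our knowledge, no gap between minimax and polynomial-time rates has been established in this line of work.

**Computational barriers.** Planted clique barriers are known for sparse PCA [8] and sparse submatrices [9]. Ma and Wu [9] also show hardness of sparse submatrix estimation in operator norm, and our reduction uses their Gaussianization step. Low-degree lower bounds are known to depend on overlap moments [10]. For general signal sets, statistical rates for PCA are given in [11], while [12] studies algorithms for unions of coordinate subspaces, with complete analyses for paths and trees. Efficient Euclidean-loss estimation over certain convex bodies is studied in [13]. Our main contribution is an algorithm that matches the overlap bound for arbitrary convex classes and operators of arbitrary rank.

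**Operator spaces and relaxations.** Our factorization is inspired by Pisier's operator Hilbert space [14]. The analysis uses iterated matrix Khintchine inequalities [15, 16], a product bound in the style of Buchholz [17], and the squaring argument familiar from tensor PCA [18].

### 1.2 Contribution

- We introduce the overlap dimension and prove a lower bound on the sample size of low-degree estimators (Theorem 1).
- We show that every class can be detected by linear matrix-valued maps at a cost given by its overlap dimension (Theorem 3). A multilevel relaxation turns these maps into an estimator that matches the lower bound (Theorems 4 and 5).
- We find the minimax, polynomial-time and linear exponents for Besov and Sobolev classes with $p<2$. All three differ (Theorem 6).

## 2 Problem Formulation

### 2.1 Preliminary

We identify the function space with $\ell_2$ and write $B$ for its unit ball. The symbol $\|\cdot\|$ denotes the Hilbert norm of a vector or the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For a compact symmetric convex set $K\subset B$, let
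$$\mathcal A(K)=\{A:\ AB\subset K,\ A^*B\subset K\}.$$
For a self-adjoint operator, such as a Green's operator, this is a regularity estimate in the space whose unit ball is $K$.

Fix a tolerance $\eta\in(0,1/100]$. The accuracy $\varepsilon$ is smaller than an absolute constant and satisfies $K\not\subset2\varepsilon B$.

**Definition 1 (Overlap dimension).** Let $\mathcal S=\{w:\|w\|=1,\ \varepsilon w\in K+\eta\varepsilon B\}$. For an integer $D\ge1$, set
$$n_D=\sup_\pi\big(\mathbb E\langle w,w'\rangle^{2D}\big)^{-1/D},$$
where $w,w'$ are independent with a finitely supported law $\pi$ on $\mathcal S$.

### 2.2 Problem Formulation

We observe $N$ independent pairs
$$v_i=Au_i+\xi_i,$$
where $u_i$ and $\xi_i$ are independent Gaussian white noises, observed through their coordinates. The target is $A=A_0+E$ with $A_0\in\mathcal A(K)$ and $\|E\|\le\eta\varepsilon$. An estimator returns a matrix $\hat A$.

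**Assumption 1 (Resolution).** The projection $P$ onto the first $M\ge2$ coordinates satisfies $\|f-Pf\|\le\eta\varepsilon/2$ for all $f\in K$.

Such an $M$ exists by compactness. Put $L=\log(8M/\varepsilon)$. Every $w\in\mathcal S$ has $\|Pw\|^2\ge0.9$. Since $\mathbb E\langle w,w'\rangle^2\ge\|P\,\mathbb E[ww^\top]P\|_F^2$, we get $1\le n_D\le2M$.

**Assumption 2 (Tractable class).** We have a separation oracle for a compact convex set $\mathcal C$ of $M\times M$ matrices with $\mathcal A(PK)\subset\mathcal C\subset\kappa\mathcal A(PK)$, where $\kappa\ge1$.

This assumption is used only for efficient upper bounds. The risk is
$$\mathcal R(\hat A)=\sup_A\big(\mathbb E\|\hat A-A\|^r\big)^{1/r},\qquad r=4\lceil\log 2M\rceil\le4L .$$

**Remark 1.** Gaussian inputs and noise with known injective covariances $\Sigma_u,\Sigma_\xi$ reduce to this model by replacing $A$ with $\Sigma_\xi^{-1/2}A\Sigma_u^{1/2}$. For covariances $(I-\Delta)^{-r_1}$ and $(I-\Delta)^{-r_2}$, the loss becomes the $H^{r_1}\to H^{r_2}$ norm.

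### 2.3 Example

**Example 1 (Besov regularity).** Take a sufficiently regular wavelet basis on the $d$-torus. Let $f_j$ be the vector of the $x_j\asymp2^{jd}$ coefficients of $f$ at level $j$. For $1\le p<2$, $\delta=1/p-1/2$ and $s>d\delta$, put
$$s_1=s-d\delta/2,\qquad s_2=s-d\delta,\qquad K=\{f:\|f_j\|_p\le c_02^{-js_2}\text{ for all }j\},$$
with $c_0$ chosen so that $K\subset B$. This is a ball of $B^s_{p,\infty}$. Assumption 1 holds with $M\asymp\varepsilon^{-d/s_2}$. Assumption 2 holds with a polynomial-time oracle and $\kappa=\sqrt{\pi/2}$ (Appendix D).

## 3 Low-Degree Lower Bound

An estimator has *degree $k$* if its entries are polynomials of degree at most $k$ in the output coordinates. The coefficients may depend arbitrarily on the inputs. The estimators of [1] have degree one.

**Theorem 1.** There is an absolute constant $c>0$ such that, if $N\le c\,n_D/\varepsilon^2$, every estimator of degree at most $D/(2L)$ has $\mathcal R(\hat A)\ge\varepsilon/10$.

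**Remark 2.** Theorem 1 is unconditional. Polylogarithmic degree is a standard proxy for efficient computation [10], although it is not a valid proxy for every problem [19]. For Example 1 we therefore also give a reduction that applies to all polynomial-time estimators.

## 4 On the Shape of Learnable Classes

### 4.1 Learning via Norming Sets

A symmetric subset $\mathcal Z$ of the unit ball of $\mathbb R^M$ is *$b$-norming*, for $b\ge1$, if
$$\|f\|\le b\sup_{z\in\mathcal Z}\langle z,f\rangle+2\varepsilon\qquad\text{for all }f\in PK.\tag{1}$$
Let $Y=N^{-1}\sum_i(Pv_i)(Pu_i)^\top$. Given a seminorm $\mathcal N$ on matrices, let $\hat A$ solve, to additive accuracy $\varepsilon$,
$$\min\{\mathcal N(Y-X):\ X=X_0+X_1,\ X_0\in\mathcal C,\ \|X_1\|\le\eta\varepsilon\}.\tag{2}$$
Throughout, $W_1,W_2,\dots$ are independent $N\times M$ standard Gaussian matrices.

**Lemma 1.** Suppose that $\mathcal Z$ is $b$-norming and that $\mathcal N(X)\ge|\langle z,Xz'\rangle|$ for all $X$ and all $z,z'\in\mathcal Z$. Then
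$$\mathbb E\|\hat A-A\|\le Cb^2\big(\kappa\varepsilon+N^{-1}\mathbb E\,\mathcal N(W_1^\top W_2)\big).$$

**Theorem 2.** Let $\mathcal H$ be the logarithm of the $\varepsilon$-covering number of $K$. If $N\ge(1+\mathcal H)/\varepsilon^2$, some estimator has $\mathbb E\|\hat A-A\|\le C\varepsilon$ for every target.

This is the classical entropy bound for estimating one function in $K$. The estimator, however, searches a net whose size is exponential in $\mathcal H$.

### 4.2 Norming Sets from Matrix Pencils

A unit vector in a known $h$-dimensional subspace is detected by a Euclidean norm. A $\sqrt h$-sparse unit vector is detected by its largest coordinate. The following definition contains both tests.

**Definition 2.** A *pencil* is a linear map $\mathsf P(f)=\sum_{j\le M}f_j\mathsf P_j$ into real matrices. It has *scale* $m>0$ if
$$\Big\|\sum_j\mathsf P_j\mathsf P_j^\top\Big\|\le m^{-1/2},\qquad\Big\|\sum_j\mathsf P_j^\top\mathsf P_j\Big\|\le m^{1/2}.$$
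An *$(h,\ell,R)$-frame* consists of $R\times R$ pencils $\mathsf P^1,\dots,\mathsf P^\ell$ with scales $1\le m_1\le\dots\le m_\ell\le h$. Its *test vectors* are the sums $z=z_1+\dots+z_\ell$ such that $\|z\|\le1$ and
$$\langle z_a,f\rangle\le h^{1/4}\|\mathsf P^a(f)\|\qquad\text{for all }f\text{ and }a.$$

The sparse test is $\operatorname{diag}(f)$, which has scale $1$. The subspace test is $h^{-1/4}$ times the projection of $f$, viewed as a column, and has scale $h$. Rectangular pencils are padded with zeros.

**Theorem 3.** For every $K$, $D$ and $\ell$, there is an $(h,\ell,R)$-frame with
$$h\le(Cn_DL^8)^{1+1/\ell},\qquad R\le M^{CD^2},$$
whose test vectors form a $(4/\eta)$-norming set.

## 5 Multilevel Operator Learning

It remains to bound $\langle z,Xz'\rangle$ over all test vectors by a computable norm that is small on noise. A single operator norm controls the interaction of two components of the same scale, but it loses a polynomial factor across different scales.

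We therefore remove one level at a time, starting from the largest scale. At each level we apply the pencil, raise the result to a power $q$, and take the trace. We then separate the terms that contain inner products of test vectors. What remains has the same form as the original noise, so it can be passed to the next level. Appendix C gives the formal construction.

**Theorem 4.** Fix an $(h,\ell,R)$-frame and a power of two $q\ge2$. There is a norm $\mathcal N$ on $M\times M$ matrices with the following properties.

1. $\mathcal N(X)\ge|\langle z,Xz'\rangle|$ for all test vectors $z,z'$.
2. For $N\ge h$,
$$\mathbb E\,\mathcal N(W_1^\top W_2)\le C(2\ell q^2)^{2\ell}R^{2/q}\log(2NR)\sqrt{hN}.$$
3. $\mathcal N$ is represented by a semidefinite program of size $(MRq)^{O(\ell^2q^\ell)}$.

**Theorem 5 (Main upper bound).** For every $\gamma>0$ there is $C=C(\gamma,\eta)$ such that the following holds for every $K$ and $D$ under Assumptions 1 and 2. If
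$$N\ge\varepsilon^{-2}\,n_D^{1+\gamma}\,(DL)^C,$$
there is an estimator with $\mathcal R(\hat A)\le C\kappa\varepsilon$. Given the frame of Theorem 3, it uses at most $\exp((DL)^C)$ arithmetic operations and oracle calls.

**Remark 3.** Suppose that $M$ is polynomial in $1/\varepsilon$, $D$ is polylogarithmic and $\kappa$ is bounded. Theorems 1 and 5 then place the threshold at $n_D/\varepsilon^2$. Below it, low-degree estimators fail. Above it, a quasi-polynomial algorithm succeeds. The comparison holds up to a constant factor in accuracy and an arbitrarily small loss in the exponent. The frame is independent of the data and is treated as precomputed.

For Example 1 the frame is explicit and has polynomial size. Define the *exponent* of a family of estimators as the supremum of those $\beta$ for which some member satisfies
$$\sup_{A\in\mathcal A(K)}(\mathbb E\|\hat A-A\|^2)^{1/2}=O(N^{-\beta}).$$
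No misspecification is involved here.

The *planted clique hypothesis* concerns testing $G(n,1/2)$ against the same graph with a clique planted on $\lceil n^\alpha\rceil$ random vertices. It states that, for each $\alpha<1/2$, no randomized polynomial-time test has both errors tending to zero.

**Theorem 6.** In Example 1:

1. The exponent of all estimators is $s/(2s+d)$.
2. The exponent of polynomial-time estimators is at least $s_1/(2s_1+d)$. Equality holds under the planted clique hypothesis.
3. The exponent of degree-one estimators is $s_2/(2s_2+d)$.

The same statements hold for the self-adjoint subclass.

**Remark 4.** Each hard instance lives on one wavelet level. The exponents are therefore the same for every space between $B^s_{p,1}$ and $B^s_{p,\infty}$, including $W^{s,p}$. For self-adjoint operators from $L^2$ to $W^{2,1}$ in dimension two, they are $1/3$, $3/10$ and $1/4$. The index $s_1$ also governs minimax signal detection over Besov balls [20].

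## 6 Conclusion and Discussion

With unlimited computation, an operator can be learned at the entropy rate of a single function. Efficient learning is governed instead by the overlap dimension. Under the planted clique hypothesis, the two differ polynomially already for classical Sobolev classes.

Three questions remain open. For general $K$, our lower bound covers polynomial estimators only, and we do not bound the cost of finding the frame. When $A$ and $A^*$ map into very different classes, we do not know the sharp efficient rate. Finally, our lower bounds concern learners that return a matrix, and do not cover nonlinear predictors.

## Appendix A. Proof of the Lower Bound

The standard facts (F1)–(F4) used in the proofs are stated in Appendix E.

For $w\in\mathcal S$, let $A_w=\frac\varepsilon3ww^\top$. Write $\varepsilon w=f+e$ with $f\in K$ and $\|e\|\le\eta\varepsilon$. Then $ff^\top/(3\varepsilon)$ lies in $\mathcal A(K)$ and is within $\eta\varepsilon$ of $A_w$. Thus $A_w$ is an admissible target.

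Let $\mathbb P_0$ be the law of the data for $A=0$, and let $\mathbb P_1$ be the mixture for $A=A_w$ with $w\sim\pi$. For independent $w,w'\sim\pi$, put $\rho=\langle w,w'\rangle$ and
$$S=\sum_i\langle A_wu_i,A_{w'}u_i\rangle=\frac{\varepsilon^2}9\rho\sum_i\langle w,u_i\rangle\langle w',u_i\rangle .$$
Given $w,w'$, Bernstein's inequality bounds the $L^k$ norm of the last sum by $N|\rho|+C(\sqrt{Nk}+k)$. Since $|\rho|\le1$ and $2|\rho|\sqrt{Nk}\le N\rho^2+k$,
$$\|S\|_{L^k}\le C\varepsilon^2\big(N\|\rho^2\|_{L^k}+k\big).\tag{3}$$

Choose $\pi$ with $\|\rho^2\|_{L^D}\le2/n_D$. For small $c$ and $\varepsilon$, (3) is at most $k/10$ for $1\le k\le D$. Hence $\sum_{k\le D}\mathbb ES^k/k!\le2$. Apply (F1) conditionally on the inputs, and then Cauchy–Schwarz. Every $F$ of degree at most $D$ in the outputs satisfies
$$\mathbb E_1F\le(2\,\mathbb E_0F^2)^{1/2}.\tag{4}$$

Let $X=P\hat AP$, $t=r/4$ and $F=\operatorname{tr}(X^\top X)^t$. This has degree at most $D$, and $\mathbb E_0F^2\le M^2\mathcal R^{4t}$. Since $\|PA_wP\|\ge0.3\varepsilon$, Jensen's inequality gives $\mathbb E_1F\ge(0.3\varepsilon-\mathcal R)_+^{2t}$. By (4),
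$$0.3\varepsilon-\mathcal R\le(\sqrt2M)^{1/(2t)}\mathcal R\le2\mathcal R .$$
This proves Theorem 1. ∎

## Appendix B. Proofs for Norming Sets

### B.1 Proof of Lemma 1

Put $A_M=PAP$. Assumption 1 gives $\|A-A_M\|\le3\eta\varepsilon$, and $A_M$ is feasible in (2). Therefore
$$\mathcal N(\hat A-A_M)\le2\mathcal N(Y-A_M)+\varepsilon .$$
Write $\hat A-A_M=X_0+X_1$ with $X_0\in2\kappa\mathcal A(PK)$ and $\|X_1\|\le2\eta\varepsilon$. Apply (1), rescaled by $2\kappa$, first to $X_0x$ for unit $x$ and then to $X_0^\top z$:
$$\|X_0\|\le b\sup_z\|X_0^\top z\|+4\kappa\varepsilon\le b^2\sup_{z,z'}|\langle z,X_0z'\rangle|+8b\kappa\varepsilon .$$
The last supremum is at most $\mathcal N(\hat A-A_M)+2\eta\varepsilon$.

It remains to bound the noise. Let $W$ have rows $Pu_i$. Then
$$N(Y-A_M)=A_M(W^\top W-NI)+Z^\top W,$$
where $Z$ is independent of $W$ and has independent centered Gaussian rows with covariance at most $(1+\|A\|^2)I\preceq5I$.

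Realize $W=(W_1+W_2)/\sqrt2$. Then $W^\top W-NI=2\,\mathbb E[W_1^\top W_2\mid W]$, so Jensen's inequality lets us replace the first term by $2A_MW_1^\top W_2$. Adding independent centered Gaussian noise to a left factor can only increase an expected seminorm. We may therefore raise the covariances of $A_MW_1^\top$ and $Z^\top$ to $4I$ and $5I$. This gives
$$\mathbb E\,\mathcal N(Y-A_M)\le7N^{-1}\mathbb E\,\mathcal N(W_1^\top W_2).\qquad∎$$

### B.2 Proof of Theorem 2

Take an $\varepsilon$-net of $PK$ with at most $e^{\mathcal H}$ points. Let $\mathcal Z$ consist of $\pm g/\|g\|$ for its nonzero points $g$. This set is $1$-norming. Use $\mathcal C=\mathcal A(PK)$ and $\mathcal N(X)=\max_{z,z'}|\langle z,Xz'\rangle|$. Bernstein's inequality and a union bound give
$$\mathbb E\,\mathcal N(W_1^\top W_2)\le C\big(\sqrt{N(1+\mathcal H)}+1+\mathcal H\big).$$
Now apply Lemma 1. ∎

### B.3 Proof of Theorem 3

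By Cauchy–Schwarz, a pencil of scale $m$ satisfies
$$\|\mathsf P(f)\|\le\min\{m^{1/4},m^{-1/4}\}\|f\|.\tag{5}$$
Transposition changes the scale from $m$ to $1/m$. Direct sums preserve the scale. Multiplication by $(m/m')^{1/4}$ gives a pencil of any scale $m'\ge m$.

Let $H=\mathbb R^M$ and $\mathcal S_M=\mathcal S\cap H$, a nonempty compact set. For $w\in\mathcal S_M$ and a nonzero orthogonal projection $\Pi$ on $H^{\otimes j}$, define
$$\chi_w(\Pi)=\|\Pi w^{\otimes j}\|\,/\,(\operatorname{tr}\Pi)^{1/4}.$$
For $j=0$ this equals $1$.

**Step 1: the roots.** Let $T$ have minimal Frobenius norm in the convex hull of $\{w^{\otimes D}(w^{\otimes D})^\top:w\in\mathcal S_M\}$. Definition 1 gives $\|T\|_F\ge n_D^{-D/2}$. Minimality gives
$$\langle w^{\otimes D},Tw^{\otimes D}\rangle\ge\|T\|_F^2\qquad\text{for every }w\in\mathcal S_M.$$
Write $T=\sum_i(t_i-t_{i+1})\Pi_i$, where $t_1\ge t_2\ge\cdots$ are its eigenvalues, extended by zero, and $\Pi_i$ projects onto the first $i$ eigenvectors. Summation by parts and Cauchy–Schwarz give
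$$\sum_i(t_i-t_{i+1})\sqrt i\le\sum_it_ii^{-1/2}\le\|T\|_F\sqrt{1+D\log M}\le\|T\|_FL^{D/2}.$$
Consequently, for every $w\in\mathcal S_M$,
$$\max_i\chi_w(\Pi_i)\ge(n_DL)^{-D/4}.\tag{6}$$

**Step 2: removing one tensor factor.** Let $\Pi$ be a nonzero projection on $H^{\otimes(j-1)}\otimes H$, and let $Q$ be its partial trace over the last factor. For $m\in2^{\mathbb Z}$, let $F_m$ be the spectral projection of $Q$ on $(m/2,m]$. Call the nonzero $F_m$ the *children* of $\Pi$. They satisfy $\operatorname{tr}F_m\le2\operatorname{tr}\Pi/m$.

Attach to each child the pencil
$$\mathsf P_{\Pi,m}(f)\,x=m^{-1/4}\,\Pi(F_mx\otimes f).$$
The two sums in Definition 2 equal $m^{-1/2}\Pi(F_m\otimes I)\Pi$ and $m^{-1/2}F_mQF_m$, so this pencil has scale $m$. Since $\Pi$ vanishes on $(\ker Q)\otimes H$,
$$\Pi w^{\otimes j}=\sum_mm^{1/4}\,\mathsf P_{\Pi,m}(w)\,F_mw^{\otimes(j-1)}.$$
Taking norms gives
$$\chi_w(\Pi)\le2^{1/4}\sum_m\|\mathsf P_{\Pi,m}(w)\|\,\chi_w(F_m).\tag{7}$$
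Starting from the roots $\Pi_i$, repeat this construction $D$ times. It produces at most $M^{CD^2}$ pencils, each of size at most $M^D$. None of them depends on $w$.

**Step 3: some pencil is large.** Let $\theta=c\,n_D^{-1/4}L^{-2}$. Suppose that all these pencils have $\|\mathsf P(w)\|\le\theta$ for some $w\in\mathcal S_M$. By (5), at each node,
$$\sum_m\|\mathsf P_{\Pi,m}(w)\|\le\sum_{m\in2^{\mathbb Z}}\min\{\theta,m^{1/4},m^{-1/4}\}\le C\theta\log(2/\theta).$$
Iterating (7) and using (6) gives $(n_DL)^{-1/4}\le C\theta\log(2/\theta)$. Since $n_D\le2M$, this is false for a small absolute constant $c$.

Thus every $w\in\mathcal S_M$ has a pencil with $\|\mathsf P(w)\|>\theta$. By (5), its scale lies in $[1/h_0,h_0]$, where $h_0=\theta^{-4}$. Discard the pencils outside this range and transpose those of scale below $1$. Round each scale up to the next $m_a=h_0^{a/\ell}$, $1\le a\le\ell$, and take a direct sum at each scale. With $h=h_0^{1+1/\ell}$, the resulting frame satisfies
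$$h^{1/4}\max_a\|\mathsf P^a(w)\|\ge1\qquad\text{for all }w\in\mathcal S_M.\tag{8}$$

**Step 4: the norming property.** By convex duality, the set $\mathcal Z$ of test vectors has support function
$$\sup_{z\in\mathcal Z}\langle z,f\rangle=\inf_{f=g+e}\Big(\|e\|+h^{1/4}\sum_a\|\mathsf P^a(g)\|\Big).$$
Let $f\in PK$ with $\|f\|=2\varepsilon$. If $\|e\|\le\eta\varepsilon/2$, then $g\in K+\eta\varepsilon B$ and $\|g\|\ge\varepsilon$. Hence $g/\|g\|\in\mathcal S_M$, and the second term is at least $\varepsilon$ by (8). The infimum is therefore at least $\eta\varepsilon/2=\eta\|f\|/4$. Scaling extends this bound to all $f\in PK$ with $\|f\|\ge2\varepsilon$. For shorter $f$, (1) is trivial. ∎

## Appendix C. Proofs for the Multilevel Algorithm

### C.1 Construction of the Norm

Let $\mathcal Z_a$ be the set of partial sums $z_1+\dots+z_a$ of test vectors, with $\mathcal Z_0=\{0\}$. By (5), $\|z_b\|\le(h/m_b)^{1/4}$. Subtracting the components $b\ge a$ from $z$ gives
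$$\|y\|^2\le\tau_a:=4\ell^2\sqrt{h/m_a}\qquad\text{for }y\in\mathcal Z_{a-1}.\tag{9}$$

A *$k$-form* is a scalar- or matrix-valued $k$-linear map whose slots carry signs $\sigma_1,\dots,\sigma_k\in\{\pm1\}$. We define seminorms $\mathcal N_a$ on scalar forms over $\mathbb R^M$, starting from
$$\mathcal N_0(F)=M^{-k/2}\|F\|_F.$$
Level $a$ uses three operations.

**Applying the pencil.** For $I\subset[k]$, define a matrix-valued form in the slots outside $I$ by
$$F^I(\mathbf y)=\sum_{(j_i)_{i\in I}}F\big((e_{j_i})_{i\in I},\mathbf y\big)\bigotimes_{i\in I}(\mathsf P^a_{j_i})^{\sigma_i}.$$
Here the exponent $+1$ leaves a matrix unchanged and $-1$ transposes it.

**Squaring.** For a matrix-valued $k$-form $X$, let $X^\dagger X$ be the $2k$-form $(\mathbf y,\mathbf y')\mapsto X(\mathbf y)^\top X(\mathbf y')$. The signs of the slots in $\mathbf y$ are reversed. We order such $2k$-forms as symmetric matrices, with the first $k$ slots joined to the row index and the last $k$ to the column index.

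Write $q=2^t$. A *chain* for $X$ is a sequence with $X_0=X$ and $X_s\succeq X_{s-1}^\dagger X_{s-1}$ for $1\le s\le t$. Since $X_s(\mathbf y,\mathbf y)\succeq X_{s-1}(\mathbf y)^\top X_{s-1}(\mathbf y)$, every chain satisfies
$$\|X(\mathbf y)\|^q\le\operatorname{tr}X_t(\mathbf y,\dots,\mathbf y).\tag{10}$$

**Separating inner products.** For a partial matching $\pi$ of the slots, with $|\pi|$ pairs, let $\mathrm{Id}_\pi=\prod_{\{i,j\}\in\pi}\langle y_i,y_j\rangle$. Set
$$\mathcal M_a(X)^q=\inf\sum_\pi\tau_a^{|\pi|}\,\mathcal N_{a-1}(F_\pi).\tag{11}$$
The infimum is over all chains and all decompositions $\operatorname{tr}X_t=\sum_\pi\mathrm{Id}_\pi\otimes F_\pi$, where $F_\pi$ is a scalar form in the unmatched slots.

Finally, define
$$\mathcal N_a(F)=\sum_{I\subset[k]}h^{|I|/4}\,\mathcal M_a(F^I).\tag{12}$$
The constraints in (11) are jointly convex. Hence $\mathcal M_a^q$ is convex, even and homogeneous of degree $q$, and so $\mathcal M_a$ and $\m�athcal N_a$ are seminorms. We take $\mathcal N=\mathcal N_\ell$ on $2$-forms with signs $(+,-)$.

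### C.2 Domination and Computation

We claim that
$$|F(y_1,\dots,y_k)|\le\mathcal N_a(F)\qquad\text{for }y_1,\dots,y_k\in\mathcal Z_a.\tag{13}$$
This is clear for $a=0$. For the induction step, write $y_i=z_a^{(i)}+y_i'$ with $y_i'\in\mathcal Z_{a-1}$, and expand by multilinearity.

By Hahn–Banach, $\langle z_a^{(i)},f\rangle=h^{1/4}\langle C_i,\mathsf P^a(f)^{\sigma_i}\rangle$ for a matrix $C_i$ of nuclear norm at most one. The term with $z_a^{(i)}$ in the slots $I$ is therefore at most $h^{|I|/4}\|F^I(\mathbf y')\|$ in absolute value. By (9), (10) and the induction hypothesis, $\|F^I(\mathbf y')\|\le\mathcal M_a(F^I)$. This proves (13), and hence part 1 of Theorem 4.

The same induction, using only $I=\emptyset$, proves (13) for arbitrary vectors of length at most $M^{-1/2}$. Thus every entry of $F$ is at most $M^{k/2}\mathcal N_a(F)$ in absolute value, and $\mathcal N_a$ is a norm.

After rescaling the chain, $\mathcal M_a(X)<b$ is equivalent to the existence of a sequence with $X_{s-1}^\dagger X_{s-1}\preceq bX_s$ and a decomposition of cost less than $b$. By Schur complements these are linear matrix inequalities.

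Every form in the recursion has at most $k_*=2q^\ell$ slots and at most $(MR^2)^{k_*}$ entries. The recursion has depth $\ell$ and branching at most $(2k_*)^{k_*}$. This proves part 3.

The entry bound controls each $F_\pi$ in terms of the objective. It thereby controls the trace of the positive semidefinite matrix $X_t$, and then the whole chain. All variables are thus bounded by numbers of polynomial bit length, and the ellipsoid method solves (2) in time polynomial in the program size and $\log(1/\varepsilon)$.

### C.3 The Norm of the Noise

Let $T$ be a possibly matrix-valued $k$-form over $\mathbb R^N$. For $J\subset[k]$, let $T_J$ be the matrix obtained by joining the slots in $J$ to the row index and the other slots to the column index. Define
$$\omega(J)=\sum_{i\in J}\sigma_i-\sum_{i\notin J}\sigma_i,\qquad\|T\|_{(m)}=\max_Jm^{\omega(J)/4}\|T_J\|.$$
If $T$ is scalar, then $T_{J^c}=T_J^\top$ and $\omega(J^c)=-\omega(J)$. For $m\ge1$ we may then replace $\omega$ by $|\omega|$. Hence
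$$\|T\|_F\le\|T\|_{(m')}\le\|T\|_{(m)}\qquad\text{for scalar }T\text{ and }1\le m'\le m.\tag{14}$$
This monotonicity is the reason for taking a trace at every level.

Write $(T\circ W)(y_1,\dots,y_k)=T(W_1y_1,\dots,W_ky_k)$. Put $m_0=1$ and
$$\Lambda=2\log\big(2(2NR)^{k_*}\big),\qquad\Gamma_0=1,\qquad\Gamma_a=\sqrt\Lambda\,R^{1/q}+2\ell q^{3/2}\Gamma_{a-1}.$$

**Lemma 2.** For every scalar $k$-form $T$ with $k\le2q^{\ell-a}$,
$$\mathbb E\,\mathcal N_a(T\circ W)\le(\Gamma_ah^{1/4})^k\,\|T\|_{(m_a)}.$$

*Proof.* For $a=0$, use $\mathbb E\|T\circ W\|_F^2=M^k\|T\|_F^2$ and (14).

Let $a\ge1$ and $m=m_a$. Fix $I\subset[k]$ and put $k'=k-|I|$. We can write $(T\circ W)^I=X\circ W$, where $X$ is a matrix-valued $k'$-form over $\mathbb R^N$ that depends only on $(W_i)_{i\in I}$.

**Step 1: applying the pencil.** Consider one slot $i\in I$, and let $T^g$ be $T$ with the $g$-th basis vector in that slot. Processing the slot replaces $T$ by
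$$T'=\sum_{g,j}(W_i)_{gj}\,T^g\otimes(\mathsf P^a_j)^{\sigma_i}.$$
For $J\subset[k]\setminus\{i\}$, the matrix $T'_J$ is a Gaussian series. Its two variance parameters in (F2) are at most
$$m^{-\sigma_i/2}\|T_J\|^2\qquad\text{and}\qquad m^{\sigma_i/2}\|T_{J\cup\{i\}}\|^2 .$$
After $T_J'$ is multiplied by its weight $m^{\omega(J)/4}$, computed over the remaining slots, both are at most $\|T\|_{(m)}^2$.

Apply (F2) to the direct sum of the weighted matrices over $J$. This gives $\mathbb E\|T'\|_{(m)}\le\sqrt\Lambda\|T\|_{(m)}$. The argument also applies to matrix-valued $T$, so iteration yields
$$\mathbb E\|X\|_{(m)}\le\Lambda^{|I|/2}\|T\|_{(m)}.\tag{15}$$

**Step 2: contracting the trace.** Condition on $X$, and put $\beta=\|X\|_{(m)}$. Take the chain with equality at every step, and let $U=\operatorname{tr}X_t$. This is the trace of a product of $q$ factors, alternately $X^\top$ and $X$. Signs are reversed exactly in the transposed factors.

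Call a matching *admissible* if it pairs only copies of the same slot of $X$. Paired slots then lie in different factors, and there are at most $q^{qk'}$ admissible matchings. Let $U_\pi$ be $U$ with the indices in each pair set equal and summed. We claim that
$$\|U_\pi\|_{(m)}\le R^{|I|}\beta^qm^{|\pi|/2}.\tag{16}$$

Fix a set $J$ of unmatched slots. In each factor, join a slot to the row index if it belongs to $J$ or is matched to a factor on its left. Join all other slots to the column index. Before the trace is taken, the $J$-flattening of the contracted product is the product of these $q$ matrices, each tensored with the identity on the indices that pass it by. Its norm is at most the product of their norms.

Each factor has norm at most $\beta$, multiplied by $m^{-\sigma/4}$ for each row slot and $m^{\sigma/4}$ for each column slot, where $\sigma$ is the sign of the slot. This holds for transposed factors too, because transposition exchanges rows and columns and reverses the signs. The unmatched slots contribute $m^{-\omega(J)/4}$. The matched slots contribute at most $m^{|\pi|/2}$. Finally, the trace is a sum of $R^{|I|}$ submatrices. This proves (16).

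**Step 3: passing to the next level.** The equality chain for $X\circ W$ has trace $U\circ W$, where all copies of slot $i$ use the same matrix $W_i$. Since $\mathbb E(W_iy)_g(W_iy')_{g'}=\delta_{gg'}\langle y,y'\rangle$, fact (F3) gives
$$U\circ W=\sum_{\pi\text{ admissible}}\mathrm{Id}_\pi\otimes{:}U_\pi\circ W{:}\ .$$
This is a decomposition allowed in (11).

Realize $W_i=q^{-1/2}\sum_{s\le q}W_i^s$ with independent standard Gaussian matrices $W_i^s$. Let $U_\pi\circ\widetilde W$ use $W_i^s$ in copy $s$ of slot $i$, and let $k''=qk'-2|\pi|$. By (F3),
$${:}U_\pi\circ W{:}\ =q^{k''/2}\,\mathbb E[U_\pi\circ\widetilde W\mid W].$$
Jensen's inequality, the induction hypothesis, (14) and (16) now give
$$\mathbb E\big[\mathcal M_a(X\circ W)^q\mid X\big]\le R^{|I|}\beta^q\sum_\pi(\tau_a\sqrt m)^{|\pi|}\big(\sqrt q\,\Gamma_{a-1}h^{1/4}\big)^{qk'-2|\pi|}.$$
By (9), $\tau_a\sqrt m=(2\ell h^{1/4})^2$. Counting the matchings and taking the $q$-th root,
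$$\mathbb E\big[\mathcal M_a(X\circ W)\mid X\big]\le R^{|I|/q}\,\beta\,\big(2\ell q^{3/2}\Gamma_{a-1}h^{1/4}\big)^{k'}.$$
Insert this and (15) into (12), and sum over $I$ by the binomial theorem. ∎

Apply Lemma 2 to the inner product $T$ on $\mathbb R^N$ with signs $(+,-)$. Then $T\circ W=W_1^\top W_2$ and $\|T\|_{(m_\ell)}=\max\{\sqrt N,\sqrt{m_\ell}\}=\sqrt N$. Moreover,
$$\Gamma_\ell\le2\sqrt\Lambda\,R^{1/q}(2\ell q^{3/2})^\ell,\qquad\Lambda\le Cq^\ell\log(2NR).$$
This proves part 2 and completes the proof of Theorem 4. ∎

### C.4 Proof of Theorem 5

Take $\ell=\lceil1/\gamma\rceil$ and the frame of Theorem 3. Let $q$ be the least power of two that is at least $2+\log R$. Then $q\le CD^2L$ and $R^{2/q}\le e^2$. By Theorem 4 and Lemma 1, a batch of $\lceil\varepsilon^{-2}n_D^{1+\gamma}(DL)^C\rceil$ samples gives expected error at most $\varepsilon'=C\kappa\varepsilon$. The program has size $\exp((DL)^C)$.

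To control the $r$-th moment, use $t'=\lceil8r\log(1/\varepsilon)\rceil$ independent batches. Return the estimate around which the smallest operator-norm ball contains a strict majority of the estimates. By Markov's and Hoeffding's inequalities, a strict majority lies within $4\varepsilon'$ of $A$, except with probability $e^{-t'/8}\le\varepsilon^r$. In that case the returned estimate is within $12\varepsilon'$ of $A$. Its error is always at most $C\kappa$, so $\mathcal R\le C\kappa\varepsilon$ after enlarging $C$. ∎

## Appendix D. Proof of Theorem 6

Constants here may depend on $s,p,d,c_0,\eta$. Let $P$ project onto whole wavelet levels. The batching argument of Appendix C.4 converts expected errors into root mean square errors at a logarithmic cost. All hard instances below are self-adjoint.

### D.1 Unrestricted Estimators

For $s>d\delta$, the $L^2$ metric entropy of a ball of $B^s_{p,\infty}$ is $O(\varepsilon^{-d/s})$ [24]. Theorem 2 gives error $C\varepsilon$ from $C\varepsilon^{-2-d/s}$ samples.

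Conversely, choose a level with $x_j\asymp\varepsilon^{-d/s}$ and $\varepsilon x_j^\delta\le c_02^{-js_2}$. Let $w$ have independent uniform entries $\pm x_j^{-1/2}$ on this level. Then $\varepsilon w\in K$, so $A_w\in\mathcal A(K)$. Khintchine's inequality gives $\|\rho^2\|_{L^k}\le2k/x_j$ for every $k$.

If $N\le cx_j/\varepsilon^2$, then (3) is at most $k/10$ for every $k$, and (4) holds for all $F$. Taking $F=\mathbf 1\{\|\hat A\|>\varepsilon/6\}$ shows that the risk is at least $c\varepsilon$.

### D.2 Degree-One Estimators

The standard Gaussian sample covariance bound shows that $Y$ has error at most $C(\varepsilon+\sqrt{M/N})$ for $N\ge M$. Thus $N\asymp\varepsilon^{-2-d/s_2}$ suffices.

Conversely, choose a level with basis $e_0,\dots,e_x$, where $x\asymp\varepsilon^{-d/s_2}$, such that every $A_i=\varepsilon(e_ie_0^\top+e_0e_i^\top)$, $1\le i\le x$, lies in $\mathcal A(K)$. Write $\hat A_{i0}=\langle g_i,V\rangle+b_i$. Here $V$ collects the outputs, and $g_i,b_i$ depend on the inputs.

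Suppose that the risk is at most $\varepsilon/4$. Comparing the means of $\hat A_{i0}$ under $A_i$ and under $0$ gives
$$\varepsilon/2\le(\mathbb E\|g_i\|^2)^{1/2}\,\varepsilon\sqrt{2N}.$$
Under $A=0$ we then have
$$\varepsilon^2/16\ge\mathbb E\|\hat Ae_0\|^2\ge\sum_i\mathbb E\|g_i\|^2\ge x/(8N).$$
Hence $N\ge2x/\varepsilon^2$.

### D.3 A Polynomial-Time Estimator

Choose $j_*$ with $2^{-j_*s_1}\asymp c\varepsilon$ for a small constant $c$, and let $k=\lceil2^{j_*d/2}\rceil$. For $f\in PK$, the coefficients above level $j_*$ have $\ell_p$ norm at most $C2^{-j_*s_2}$. Keeping the $k$ largest leaves an $\ell_2$ error of at most
$$Ck^{-\delta}2^{-j_*s_2}\le C2^{-j_*s_1}\le\varepsilon .$$
Thus $f$ is within $\varepsilon$ of a vector $g$ supported on the levels up to $j_*$ and on $k$ further coordinates.

Let $h=\max\{k^2,\sum_{j\le j_*}x_j\}\asymp\varepsilon^{-d/s_1}$. Use the two pencils $\operatorname{diag}(f)$ and $h^{-1/4}(f_j)_{j\le j_*}$, the second viewed as a column. They form an $(h,2,M)$-frame. If $g\ne0$, then $g/\|g\|$ is one of its test vectors, so the test vectors are $1$-norming.

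The class $\mathcal A(PK)$ is defined by bounds on the $\ell_2\to\ell_p$ norm of each level of rows of $X$ and of $X^\top$. Replacing these norms by the computable norms in (F4) verifies Assumption 2 with $\kappa=\sqrt{\pi/2}$.

For fixed $q$, Theorem 4 and Lemma 1 give a polynomial-time estimator with error $C\varepsilon$ from $C_q\varepsilon^{-2-d/s_1}M^{4/q}L^2$ samples. Since $q$ may be any fixed power of two, the exponent is at least $s_1/(2s_1+d)$.

### D.4 Reduction from Planted Clique

As in [9], real numbers are rounded to polynomially many bits, which changes the laws below by $o(1)$ in total variation after discretization.

Take a graph on $n$ vertices with clique size $k=\lceil n^\alpha\rceil$. Identify its vertices with coordinates in the first level that has $x_j\ge n$, and split them into two halves. Under the alternative, the clique meets the halves in sets $S,T$. With probability tending to one, both have size at least $k/3$.

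**Gaussianization.** Put $\mu=1/(20\sqrt{\log n})$. Let $Q_1$ be the law $N(\mu,1)$ conditioned to be at most $1/(4\mu)$. For large $n$, it is within $n^{-3}$ of $N(\mu,1)$ in total variation, and its density is at most twice that of $N(0,1)$. Hence $Q_0=2N(0,1)-Q_1$ is a probability law.

Replace each present edge between the halves by a draw from $Q_1$, and each absent edge by a draw from $Q_0$. Under the null, the resulting matrix $Z$ is a standard Gaussian matrix $G$. Under the alternative, it is within $o(1)$ in total variation of $\mu\mathbf 1_S\mathbf 1_T^\top+G$.

**Generating the data.** Write $\bar Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$, and set
$$N=\lceil Ck^{2+2\delta}n^{2s_2/d}\rceil,\qquad\lambda=1/(5\sqrt N).$$
For $\alpha$ near $1/2$ we have $N\ge n$. Draw an $n\times N$ standard Gaussian input matrix $U$. With probability tending to one, $\|U\|\le3\sqrt N$. Given such a $U$, the Gaussian array $\lambda\bar GU$ has a known covariance that is at most $2\lambda^2\|U\|^2I\preceq I$.

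Add to $\lambda\bar ZU$ fresh Gaussian noise that completes this covariance to $I$. Generate all other input and output coordinates independently, on demand. Up to $o(1)$ in total variation, the result is $N$ samples from our model. Under the null $A=0$, and under the alternative
$$A=\lambda\mu\,\overline{\mathbf 1_S\mathbf 1_T^\top}.$$

**Conclusion.** The range of $A$ is supported on $k$ coordinates, so $\|A\|_{2\to p}\le\lambda\mu k^{1+\delta}$. For large $C$, this gives $A\in\mathcal A(K)$. Also,
$$\|A\|\ge\varepsilon_n:=\lambda\mu k/3\asymp\mu k^{-\delta}n^{-s_2/d}.$$
Therefore
$$\lim_{n\to\infty}\frac{\log(1/\varepsilon_n)}{\log N}=\frac{\alpha\delta+s_2/d}{2\alpha+2\alpha\delta+2s_2/d},$$
and the right side tends to $s_1/(2s_1+d)$ as $\alpha\uparrow1/2$.

A polynomial-time estimator with a larger exponent would have error $o(\varepsilon_n)$ for some $\alpha<1/2$. Testing whether $\|\hat A\|>\varepsilon_n/2$ would then contradict the planted clique hypothesis. ∎

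## Appendix E. Auxiliary Results

**(F1) Low-degree likelihood ratio [10].** Compare a standard Gaussian vector $G$ with $G+X$, where $X$ is independent of $G$ and finitely supported. The projection of the likelihood ratio onto polynomials of degree at most $D$ has squared $L^2$ norm $\sum_{k\le D}\mathbb E\langle X,X'\rangle^k/k!$. Here $X'$ is an independent copy of $X$, and $D=\infty$ is allowed.

**(F2) Matrix Gaussian series [21, Theorem 4.1.1].** For $d_1\times d_2$ matrices $B_j$ and independent standard Gaussians $g_j$,
$$\mathbb E\Big\|\sum_jg_jB_j\Big\|\le\sqrt{2\log(d_1+d_2)}\ \max\Big\{\Big\|\sum_jB_jB_j^\top\Big\|,\Big\|\sum_jB_j^\top B_j\Big\|\Big\}^{1/2}.$$

**(F3) Wick products [22, Chapters 3–4].** For jointly centered Gaussian variables,
$$\prod_ig_i=\sum_\pi\ \prod_{\{i,j\}\in\pi}\mathbb E[g_ig_j]\ \ {:}\!\!\prod_{i\text{ unmatched}}\!\!g_i{:}\ ,$$
where $\pi$ runs over partial matchings. If $\mathcal G$ is generated by variables jointly Gaussian with the $g_i$, then $\mathbb E[{:}\prod g_i{:}\mid\mathcal G]={:}\prod\mathbb E[g_i\mid\mathcal G]{:}$. The Wick product of independent variables is their ordinary product.

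**(F4) Nesterov's inequality [23].** Let $1\le p\le2$ and $1/p+1/p'=1$. The quantity
$$\nu(X)=\max\big\{\operatorname{tr}(XX^\top Z):\ Z\succeq0,\ \|\operatorname{diag}Z\|_{p'/2}\le1\big\}^{1/2}$$
is a norm computable in polynomial time, and $\|X\|_{2\to p}\le\nu(X)\le\sqrt{\pi/2}\,\|X\|_{2\to p}$.
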